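# A Jordan Decomposition into Functions with Solvable Minty Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A point $a$ solves the Minty variational inequality of a continuous function on $\mathbb R^n$ exactly when the function increases along the rays starting at $a$ (for short, is IAR with centre $a$). We ask which functions are sums of IAR functions with different centres. For $n\ge2$ we prove that a continuous, compactly supported function with gradient in the Lorentz space $L^{n,1}$ is a sum of continuous IAR functions. The centres may be any finite set whose convex hull contains the support in its interior. For measurable summands we also show that the condition on the convex hull cannot be removed, and we find the least number of summands needed for all compactly supported functions in $W^{1,p}(\mathbb R^n)$. It is $2$ for $p=\infty$ and $n+1$ for $n<p<\infty$, while no finite number suffices for $p\le n$.

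**Key words:** increasing along rays functions, Jordan decomposition, Minty variational inequality, monotone operators, Sobolev functions, well-posedness

## 1. Introduction

Let $f$ be a real function on $\mathbb R^n$, let $f'_-$ be its lower Dini directional derivative and let $K\subseteq\mathbb R^n$. A point $a\in K$ solves the Minty variational inequality of $f$ on $K$ when

$$\text{Minty VI}(f'_-,K)\qquad f'_-(y,a-y)\le0,\quad\forall y\in K.$$

Crespi, Ginchev and Rocca (2005) studied this problem for star-shaped $K$ and radially lower semicontinuous $f$. They proved that a point of the kernel $\ker K$ is a solution if and only if $f$ increases along the rays starting at that point. They also showed that such IAR functions share well-posedness properties with convex functions.

The analogy with convexity stops at addition, since a sum of IAR functions with different centres need not be IAR. We ask which functions arise as such sums, and how the answer depends on the centres. On an interval, with centres at the endpoints, the answer is the theorem of Jordan (1881): one obtains the functions of bounded variation. In particular, one obtains the primitives of all integrable functions.

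The main result of this paper is an analogue of the last statement for $n\ge2$. Let $A$ be a finite set and let $f$ be continuous, with compact support in the interior of $\operatorname{conv}A$. If $\nabla f\in L^{n,1}$, in particular if $f\in W^{1,p}$ for some $p>n$, then $f=\sum_{a\in A}f_a$, where $f_a$ is continuous and $a$ solves its Minty inequality (Theorem 3). This cannot be obtained by applying Jordan's theorem on each ray, because $f$ may have infinite variation on some rays.

For measurable summands the result is sharp in several ways. Given $n<p<\infty$, all $W^{1,p}$ functions compactly supported in an open set can be decomposed if and only if that set lies in $\operatorname{conv}A$ (Theorem 4). Some of these functions need $n+1$ summands wherever the centres are placed, whereas two suffice for compactly supported Lipschitz functions (Theorem 5).

To our knowledge this question has not been studied. Zaffaroni (2004) considers the opposite problem of splitting a function with star-shaped level sets into quasiconvex summands. IAR functions appear as star quasiconvex functions in (Khanh and Lara (2025)), and Lara (2026) treats their sums in separate variables. Other Jordan decompositions in several variables assume bounded Hardy–Krause variation (Aistleitner and Dick (2015)), or use countably many summands which are monotone in the sense of connectedness of level sets (Bianchini and Tonon (2011)). The space $L^{n,1}$ is the one which Stein (1981) identified as the threshold for continuity and differentiability almost everywhere.

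Our main tool is a monotone operator which is uniformly small, yet oscillates on every ball inside a given open set of small measure (Theorem 1). It is built from the resolvents of Minty (1962) and Moreau (1965), by a volume argument in the spirit of Alexandrov's maximum principle. Its role resembles that of the small Lipschitz functions attached to planar null sets by Alberti, Csörnyei and Preiss (2005). The exponent $n$ was suggested by the inequality of Serre (2018) for divergence-free positive tensors, although the proofs do not use it.

## 2. Sums of IAR Functions

In this section we write the zero function as a sum of IAR functions in a way that absorbs errors of bounded slope. Throughout, $n\ge2$, $A\subset\mathbb R^n$ is finite and nonempty, $B(z,r)$ is a closed ball and $|\Omega|$ is the Lebesgue measure of $\Omega$.

DEFINITION 1.

(i) A function $f:\mathbb R^n\to\mathbb R$ belongs to $\mathrm{IAR}(a)$ if $t\mapsto f(a+te)$ is nondecreasing on $[0,\infty)$ for every unit vector $e$.

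(ii) A function belongs to $\mathcal S(A)$ if it equals $\sum_{a\in A}f_a$ almost everywhere (a.e.), for some measurable functions $f_a\in\mathrm{IAR}(a)$.

The class $\mathcal S(A)$ is used in the negative results. All the decompositions that we construct hold everywhere and have continuous summands.

For $a\in A$ put

$$h_a(x)=\sum_{b\in A}\big(|x-a|-|x-b|\big).$$

PROPOSITION 1. *The functions $h_a$ are bounded and Lipschitz, $h_a\in\mathrm{IAR}(a)$, and $\sum_a h_a=0$. Suppose that $E$ is compact and that no line meeting $E$ contains $A$. Then there is $c>0$ such that*

$$\frac{d}{dt}h_a(a+te)\ge c\quad\text{whenever } a\in A,\ |e|=1,\ t>0,\ a+te\in E\setminus A.$$

*Proof.* Only the statements about rays need a proof. Let $x=a+te\notin A$ and $e_b=(x-b)/|x-b|$. Then

$$\frac{d}{dt}h_a(a+te)=\sum_b\big(1-\langle e,e_b\rangle\big)=\frac12\sum_b|e-e_b|^2\ge0 .$$

Moreover,

$$|x-b|\,|e-e_b|=\big|b-(x-|x-b|e)\big|\ge\operatorname{dist}(b,a+\mathbb Re).$$

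The directions of the rays from $a$ that meet $E$ form a compact set. On this set the function $\sum_b\operatorname{dist}(b,a+\mathbb Re)^2$ is continuous and positive. Since $|x-b|$ is bounded on $E$, the claim follows. ∎

LEMMA 1. *Let $E$ and $c$ be as in Proposition 1 and let $L\ge0$. If $g$ is continuous, vanishes outside $E$ and satisfies $g+L|\cdot-a|\in\mathrm{IAR}(a)$, then $g+(L/c)h_a\in\mathrm{IAR}(a)$.*

*Proof.* On each ray from $a$, the distributional derivative of $g$ is a measure which is at least $-L\,dt$ and is supported in $E$. Hence it is at least $-L\mathbf 1_E\,dt$. The derivative of $h_a$ is at least $c\mathbf 1_E\,dt$. ∎

COROLLARY 1. *Let $f$ be Lipschitz with compact support, and suppose that no line meeting the support contains $A$. Then $f=\sum_{a\in A}f_a$ with Lipschitz functions $f_a\in\mathrm{IAR}(a)$.*

*Proof.* For each $a$, apply Lemma 1 to $g=f/\operatorname{card}A$, with the same $L$. ∎

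Thus, for a compactly supported Lipschitz function, any three non-collinear centres will do. So will two distinct centres on a line that misses the support.

## 3. Monotone Operators and Sets of Small Measure

In this section we decompose a Lipschitz function which vanishes outside an open set $\Omega$ into summands of size $|\Omega|^{1/n}$, whatever the shape of $\Omega$.

A map $u:\mathbb R^n\to\mathbb R^n$ is *firmly nonexpansive* if

$$\langle u(x)-u(y),x-y\rangle\ge|u(x)-u(y)|^2,\quad\forall x,y. \tag{1}$$

Such a map is monotone and 1-Lipschitz. If $G$ is a proper lower semicontinuous convex function, then $u_G=(I+\partial G)^{-1}$ is everywhere defined and firmly nonexpansive (Minty (1962); Moreau (1965)). By definition, $u_G(x)=q$ if and only if $x-q\in\partial G(q)$.

THEOREM 1. *Let $\Omega\subset\mathbb R^n$ be nonempty, bounded and open. Let $D$ be the closed ball centred at $0$ with $|D|=2|\Omega|$. There is a firmly nonexpansive map $u:\mathbb R^n\to D$ such that*

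$$\max_{x\in B(z,r)}|u(x)-u(z)|\ge\frac r4\quad\text{for every ball } B(z,r)\subset\Omega. \tag{2}$$

*Proof.* Call $G:D\to[0,\infty)$ *admissible* if it is the maximum of finitely many affine functions and

$$q+\nabla G(q)\in\Omega\quad\text{for a.e. } q\in D\text{ with }G(q)>0 .$$

The zero function is admissible, and so is the maximum of two admissible functions. We extend each admissible $G$ by $+\infty$ outside $D$, so that $u_G$ takes values in $D$.

Let $G$ be admissible. For a.e. $q\in D$ we have $u_G(q+\nabla G(q))=q$. Hence almost every point of $\{q\in D:G(q)>0\}$ lies in $u_G(\Omega)$. Since $u_G$ is 1-Lipschitz,

$$|u_G(\Omega)|\le|\Omega|<|D|,$$

so $G$ vanishes somewhere. Also $|\nabla G|\le\sup_\Omega|x|+\max_D|q|$ a.e. in $D$. The admissible functions are therefore uniformly Lipschitz and uniformly bounded on $D$.

It follows that their supremum $\bar G$ is the uniform limit on $D$ of an increasing sequence of admissible functions $G_l$. By the Arzelà–Ascoli theorem we may assume that $u_{G_l}$ converges locally uniformly to a map $u:\mathbb R^n\to D$. This map satisfies (1).

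Suppose that (2) fails for some $B(z,r)\subset\Omega$. For large $l$, the function $G=G_l$ satisfies

$$\bar G-G<\frac{r^2}8\ \text{ on }D,\qquad |u_G(x)-u_G(z)|<\frac r4\ \text{ on }B(z,r).$$

Put $q_0=u_G(z)$ and $\ell(q)=G(q_0)+\langle z-q_0,q-q_0\rangle$. Since $z-q_0\in\partial G(q_0)$, we have $\ell\le G$.

Given $w$ with $|w|=r/2$, put $x=z+2w$ and write $q_1=u_G(x)=q_0+w'$, so that $|w'|<r/4$. From $x-q_1\in\partial G(q_1)$ and $G(q_1)\ge\ell(q_1)$ we get

$$(G-\ell)(q_0+w)\ge\langle 2w-w',w-w'\rangle\ge2|w|^2-3|w||w'|\ge\frac{r^2}8 .$$

The convex function $G-\ell$ vanishes at $q_0$. Hence $G-\ell\ge r^2/8$ whenever $|q-q_0|\ge r/2$.

Now let $\tilde G=\max\{G,\ell+r^2/8\}$. At an interior point $q$ of $D$ where $\tilde G>G$, we have $|q-q_0|<r/2$ and

$$q+\nabla\tilde G(q)=z+(q-q_0)\in\Omega .$$

Where $\tilde G=G$ in $D$, the two gradients agree a.e. Thus $\tilde G$ is admissible. But $\tilde G(q_0)=G(q_0)+r^2/8>\bar G(q_0)$, a contradiction. ∎

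DEFINITION 2. Let $U\subseteq\mathbb R^n$ be nonempty, open and convex, and let $0<\theta\le1/2$ and $M\ge0$. The $C^1$ vector fields $V_1,\dots,V_k$ on $U$ form a *$(\theta,M)$-balanced system* if:

(i) $\sum_iV_i=0$, $|V_i|\le1$ and $\|DV_i\|\le M$ on $U$;

(ii) for every unit vector $e$ there is an index $i$ such that $\langle e,V_i(x)\rangle\ge2\theta$ for all $x\in U$.

Fix such a system and write $\partial_ig=\langle\nabla g,V_i\rangle$. In the rest of this section, constants depend only on $n$ and $\theta$.

Let $\Omega$ and $u$ be as in Theorem 1, and put $\beta_i=\langle Du\,V_i,V_i\rangle$. By (1) and the bound $|u|\le C|\Omega|^{1/n}$, we have a.e. in $U$

$$\beta_i\ge|Du\,V_i|^2,\qquad\partial_i\langle u,V_i\rangle\ge\beta_i-CM|\Omega|^{1/n}. \tag{3}$$

The functions $\langle u,V_i\rangle$ add up to zero and, up to a small error, increase along the respective fields. We do not know at which points this increase takes place. The next lemma transfers a part of it to a prescribed ball. Put

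$$\Lambda=\frac3\theta,\qquad\varepsilon=\frac1{4(\Lambda+1)^2},\qquad\gamma=\varepsilon\theta .$$

LEMMA 2. *For every $B(z,r)\subset\Omega$ there are indices $i\ne j$ and a 2-Lipschitz function $\varphi:\mathbb R^n\to[0,r]$ with the following properties. It vanishes outside $B(z,\Lambda r)$, it is positive on $B(z,\varepsilon r/4)$, and a.e. in $U\cap\{\varphi>0\}$*

$$\partial_i\varphi\ge\frac\gamma2-\frac{\beta_i}{2\gamma},\qquad-\partial_j\varphi\ge\frac\gamma2-\frac{\beta_j}{2\gamma}. \tag{4}$$

*Proof.* By (2) there is $x_0\in B(z,r)$ such that $\xi=u(x_0)-u(z)$ has norm at least $r/4$. Let $e=\xi/|\xi|$. Choose $i$ and $j$ with $\langle e,V_i\rangle\ge2\theta$ and $\langle e,V_j\rangle\le-2\theta$ on $U$. Define

$$\kappa(x)=r+\langle e,x-z\rangle-\theta|x-z|,$$

$$\varphi(x)=\max\big\{0,\ \varepsilon\kappa(x)-|u(x)-u(z)|\big\}\quad\text{for }x\in B(z,\Lambda r).$$

We first show that $\varphi(x)=0$ when $|x-z|=\Lambda r$. This is clear if $\kappa(x)\le0$. Otherwise $\langle e,x-z\rangle>2r$, and so $\langle e,x-x_0\rangle>r$. The monotonicity of $u$ gives

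$$\langle u(x)-u(z),x-x_0\rangle\ge\langle\xi,x-x_0\rangle\ge\frac{r^2}4 .$$

Since $|x-x_0|\le(\Lambda+1)r$, we obtain

$$|u(x)-u(z)|\ge\frac r{4(\Lambda+1)}=\varepsilon(\Lambda+1)r\ge\varepsilon\kappa(x),$$

as required. Extended by zero, $\varphi$ is therefore 2-Lipschitz, with values in $[0,r]$.

On $B(z,\varepsilon r/4)$ we have $\kappa\ge r/2$ and $|u-u(z)|\le\varepsilon r/4$. Hence $\varphi>0$ there.

Finally, $\partial_i\kappa\ge\theta$ and $\partial_j\kappa\le-\theta$ on $U\setminus\{z\}$. By (3), a.e. in $U\cap\{\varphi>0\}$,

$$\partial_i\varphi\ge\gamma-\sqrt{\beta_i},\qquad-\partial_j\varphi\ge\gamma-\sqrt{\beta_j}.$$

The inequality $\sqrt\beta\le\gamma/2+\beta/(2\gamma)$ gives (4). ∎

LEMMA 3. *Let $F:\mathbb R^n\to\mathbb R$ be 1-Lipschitz and vanish outside a bounded open set $\Omega$. Then $F=\sum_iF_i$ on $U$, where the $F_i$ are Lipschitz on $U$ and*

$$|F_i|\le C|\Omega|^{1/n},\qquad\partial_iF_i\ge-CM|\Omega|^{1/n}\quad\text{a.e. in }U.$$

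*Proof.* We may assume $\Omega\ne\emptyset$. Take a Whitney partition of unity $(\chi_l)$ on $\Omega$ (see Stein (1970), Chapter VI), with points $z_l\in\Omega$ and radii $r_l=\operatorname{dist}(z_l,\mathbb R^n\setminus\Omega)/(2\Lambda)$, such that:

- $\chi_l$ is supported in $B(z_l,\varepsilon r_l/4)$, $0\le\chi_l\le1$ and $|\nabla\chi_l|\le C/r_l$;
- the balls $B(z_l,\Lambda r_l)$ form a locally finite family in $\Omega$, and no point belongs to more than $N=N(n,\theta)$ of them.

Such a partition comes from a maximal family of points for which the balls $B(z_l,\varepsilon r_l/40)$ are disjoint.

We have $r_l\le C|\Omega|^{1/n}$, and $|F|\le Cr_l$ on the support of $\chi_l$. Hence all the functions $\chi_lF$ are Lipschitz with a common constant $C_1$.

Let $i_l,j_l,\varphi_l$ be given by Lemma 2 for $B(z_l,r_l)$. Define

$$F_i=\frac{NC_1}{\gamma^2}\langle u,V_i\rangle+\sum_{l:\,i_l=i}\Big(\chi_lF+\frac{2C_1}\gamma\varphi_l\Big)+\sum_{l:\,j_l=i}\Big(-\frac{2C_1}\gamma\varphi_l\Big).$$

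Each $\varphi_l$ occurs once with each sign, and $\sum_iV_i=0$. Hence $\sum_iF_i=F$. At any point at most $N$ terms of the two sums are nonzero, so $F_i$ is Lipschitz and $|F_i|\le C|\Omega|^{1/n}$.

The two sums are locally finite in $\Omega$ and vanish outside $\Omega$, so they can be differentiated term by term a.e. Consider a term of index $l$ in either sum. It vanishes on $\{\varphi_l=0\}$, so its gradient is zero a.e. on that set. By (4), its derivative $\partial_i$ is at least $-C_1\beta_i/\gamma^2$ a.e. in $U\cap\{\varphi_l>0\}$.

The two sums therefore contribute at least $-NC_1\beta_i/\gamma^2$ to $\partial_iF_i$. By (3), the first term of $F_i$ contributes at least $NC_1\beta_i/\gamma^2-CM|\Omega|^{1/n}$. Adding these bounds completes the proof. ∎

## 4. Minty Variational Inequalities and Sobolev Functions

In this section we pass from Lipschitz functions to Sobolev functions, and from vector fields to rays. Put

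$$\|g\|_{n,1}=\int_0^\infty\big|\{|g|>t\}\big|^{1/n}\,dt .$$

DEFINITION 3. We denote by $\mathcal W$ the set of continuous, compactly supported functions $f\in W^{1,1}(\mathbb R^n)$ with $\|\nabla f\|_{n,1}<\infty$.

By the inequalities of Morrey and Chebyshev, every compactly supported function in $W^{1,p}$ with $p>n$ has a representative in $\mathcal W$.

We use two standard facts about the Hardy–Littlewood maximal operator $\mathcal M$. First, $\|\mathcal Mg\|_{n,1}\le C\|g\|_{n,1}$ for $n\ge2$, by the Marcinkiewicz interpolation theorem (Bennett and Sharpley (1988)). Second, a continuous $f\in W^{1,1}(\mathbb R^n)$ satisfies

$$|f(x)-f(y)|\le C|x-y|\big(\mathcal M|\nabla f|(x)+\mathcal M|\nabla f|(y)\big) \tag{5}$$

for all $x\ne y$ (see Hajłasz (1996)). The next proof uses the Lipschitz truncation of Acerbi and Fusco (1984).

THEOREM 2. *Let $V_1,\dots,V_k$ be a $(\theta,M)$-balanced system on $U$ and let $f\in\mathcal W$. Then $f=\sum_if_i$ on $U$, where each $f_i$ is a uniform limit of Lipschitz functions $g$ satisfying*

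$$|g|\le C\|\nabla f\|_{n,1},\qquad\partial_ig\ge-CM\|\nabla f\|_{n,1}\quad\text{a.e. in }U. \tag{6}$$

*The constant $C$ depends only on $n$ and $\theta$.*

*Proof.* Assume $f\ne0$. For $m\in\mathbb Z$ let $\Omega_m=\{\mathcal M|\nabla f|>2^m\}$. These sets are open and bounded, they decrease with $m$, and

$$\sum_m2^m|\Omega_m|^{1/n}\le2\big\|\mathcal M|\nabla f|\big\|_{n,1}\le C\|\nabla f\|_{n,1}. \tag{7}$$

Choose $m_0$ such that $\Omega_{m_0}$ contains the support of $f$, and put $f^{m_0}=0$. For $m>m_0$, inequality (5) shows that $f$ is $C2^m$-Lipschitz on $\mathbb R^n\setminus\Omega_m$. Let $f^m$ be an extension of this restriction to $\mathbb R^n$ with the same Lipschitz constant.

The function $F^m=f^{m+1}-f^m$ is $C2^m$-Lipschitz and vanishes outside $\Omega_m$. Lemma 3 gives $F^m=\sum_iF_i^m$ on $U$, with

$$|F_i^m|\le C2^m|\Omega_m|^{1/n},\qquad\partial_iF_i^m\ge-CM2^m|\Omega_m|^{1/n}.$$

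By (7), the series $f_i=\sum_{m\ge m_0}F_i^m$ converges uniformly, and its partial sums satisfy (6). The continuous function $\sum_if_i=\lim_m f^m$ equals $f$ outside the null set $\bigcap_m\Omega_m$. Hence it equals $f$ throughout $U$. ∎

Constant fields give a Jordan decomposition along fixed directions.

COROLLARY 2. *Let $v_0,\dots,v_n$ span $\mathbb R^n$ and have sum zero. Every $f\in\mathcal W$ is a sum $f_0+\dots+f_n$ of continuous functions such that $t\mapsto f_i(x+tv_i)$ is nondecreasing for every $x$. Moreover $\sup|f_i|\le C\|\nabla f\|_{n,1}$, where $C$ depends only on the vectors $v_i$.*

*Proof.* After a common rescaling, the $v_i$ form a $(\theta,0)$-balanced system on $\mathbb R^n$ for some $\theta$. A Lipschitz function with $\partial_ig\ge0$ a.e. is nondecreasing on almost every line of direction $v_i$, and then on every such line by continuity. This property passes to uniform limits. ∎

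We can now prove the main result.

THEOREM 3. *Let $E_0$ be a compact subset of the interior of $\operatorname{conv}A$. Every $f\in\mathcal W$ supported in $E_0$ can be written on $\mathbb R^n$ as*

$$f=\sum_{a\in A}f_a,$$

*where $f_a$ is continuous, $f_a\in\mathrm{IAR}(a)$ and $\sup|f_a|\le C\|\nabla f\|_{n,1}$. The constant $C$ depends only on $A$ and $E_0$.*

*Proof.* Assume $E_0\neq\emptyset$. We may suppose that $A$ consists of the vertices of $\operatorname{conv}A$, taking the other summands to be zero.

Fix $z\in E_0$. As an interior point, $z$ is a convex combination of all the points of $A$ with positive weights. Since $A$ spans $\mathbb R^n$ affinely, these weights extend to affine functions $w_a$ such that

$$\sum_aw_a(x)=1,\qquad\sum_aw_a(x)\,a=x .$$

Put $V_a(x)=\sigma w_a(x)(x-a)$, where $\sigma>0$ is so small that $|V_a(z)|\le1/2$ for all $a$. Then $\sum_aV_a=0$.

The vectors $V_a(z)$ span $\mathbb R^n$ and add up to zero. By compactness of the unit sphere, there is $\theta>0$ with $\max_a\langle e,V_a(z)\rangle\ge3\theta$ for every unit vector $e$. On a small open ball $U$ around $z$, the fields $V_a$ therefore form a $(\theta,M)$-balanced system for some $M$. We take $U$ so small that each $w_a(x)|x-a|$ has a positive lower bound on it.

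Cover $E_0$ by finitely many such balls $U$. Choose smooth functions $\zeta_U\ge0$, compactly supported in $U$, whose sum is $1$ on $E_0$. Theorem 2 gives $f=\sum_af_a^U$ on each $U$. Set

$$g_a=\sum_U\zeta_Uf_a^U .$$

These functions are continuous, they vanish outside a fixed compact set $E$, and $\sum_ag_a=f$ on $\mathbb R^n$.

In the definition of $g_a$, replace each $f_a^U$ by a Lipschitz approximation satisfying (6). On $U$, the field $V_a$ is a multiple of $(x-a)/|x-a|$, and the factor has a positive lower bound. By the product rule, the resulting function has radial derivative from $a$ at least $-L$ a.e., where $L=C\|\nabla f\|_{n,1}$ is the same for all $a$.

After adding $L|x-a|$, this function is nondecreasing on almost every ray from $a$, and hence on every ray by continuity. In the limit we get $g_a+L|\cdot-a|\in\mathrm{IAR}(a)$.

No line contains $A$, so Lemma 1 applies. The functions $f_a=g_a+(L/c)h_a$ have all the required properties. ∎

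COROLLARY 3. *The summands in Theorem 3 can be modified, keeping them bounded and continuous with sum $f$, so that the following holds for every closed star-shaped set $K$ with $A\subseteq\ker K$ and every $a\in A$:*

(i) *$a$ is the only point of $\ker K$ that solves* Minty VI$((f_a)'_-,K)$*;*

(ii) *the minimization of $f_a$ over $K$ is Tykhonov and Levitin–Polyak well-posed.*

*Proof.* Add $h_a$ to $f_a$ for every $a\in A$. Proposition 1, with $E=\bigcup_aB(a,1)$, shows that the new summands satisfy

$$f_a(x)-f_a(a)\ge c\min\{1,|x-a|\},\quad\forall x\in\mathbb R^n .$$

So every sequence in $\mathbb R^n$ along which $f_a$ tends to $\inf_Kf_a=f_a(a)$ converges to $a$. This proves (ii).

By (Crespi, Ginchev and Rocca (2005), Theorem 2 and Corollary 1), the centre $a$ solves the Minty inequality, and any solution in $\ker K$ minimizes the continuous function $f_a$ over $K$. This proves (i). ∎

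## 5. The Position and the Number of the Centres

In this section we examine the hypotheses of Theorem 3. The test functions depend locally on one linear variable.

LEMMA 4. *Let $f\in\mathcal S(A)$ be bounded. Suppose that $f(x)=g(\langle e,x-z\rangle)$ near $z$, where $g$ is continuous and $|e|=1$.*

(i) *If $\langle e,z-a\rangle\ne0$ for all $a\in A$, then $g$ has bounded variation near $0$.*

(ii) *If $\langle e,z-a\rangle>0$ for all $a\in A$, then $g(s)+Cs$ is nondecreasing near $0$ for some $C$.*

*Proof.* Let $f=\sum_af_a$ as in Definition 1. Each summand satisfies $f_a\ge f_a(a)$. Since $f$ is bounded, all the summands are essentially bounded.

For a smooth, compactly supported $m\ge0$, the function

$$t\mapsto\int f_a(a+t(x-a))\,m(x)\,dx=\int f_a(x)\,t^{-n}m\Big(a+\frac{x-a}t\Big)dx$$

is nondecreasing for $t>0$. Differentiating at $t=1$ gives

$$\int f_a\operatorname{div}\big(m(x)(x-a)\big)\,dx\le0. \tag{8}$$

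Use orthonormal coordinates $x=(s,y)$ centred at $z$, with $s=\langle e,x-z\rangle$. Take a small box $I\times Y$ around $z$ on which $f=g(s)$ and on whose closure each $\langle e,x-a\rangle$ has a constant sign $\sigma_a=\pm1$. Fix $\chi\in C_c^\infty(Y)$ with $\chi\ge0$ and $\int\chi=1$. Put

$$X_a(x)=\chi(y)\frac{x-a}{\langle e,x-a\rangle},\qquad g_a(s)=\int f_a(s,y)\chi(y)\,dy .$$

For $0\le\psi\in C_c^\infty(I)$ we have

$$\operatorname{div}(\psi X_a)=\psi'\chi+\psi\operatorname{div}X_a,$$

and $\operatorname{div}X_a$ is bounded on the box. Applying (8) with $m=\psi\chi/|\langle e,x-a\rangle|$, we get

$$\sigma_a\int g_a\psi'\le C\int\psi .$$

Thus $\sigma_ag_a(s)+Cs$ agrees a.e. on $I$ with a nondecreasing function. Since $g$ is continuous and $g=\sum_ag_a$ a.e., both assertions follow. ∎

THEOREM 4. *Let $n<p<\infty$ and let $O\subseteq\mathbb R^n$ be open. Every function in $W^{1,p}(\mathbb R^n)$ with compact support in $O$ belongs to $\mathcal S(A)$ if and only if $O\subseteq\operatorname{conv}A$.*

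*Proof.* Sufficiency follows from Theorem 3. Conversely, let $z\in O\setminus\operatorname{conv}A$, and choose a unit vector $e$ with $\langle e,z-a\rangle>0$ for all $a\in A$. Let $\zeta\in C_c^\infty(O)$ equal $1$ near $z$, and put

$$f(x)=\zeta(x)\,g(\langle e,x-z\rangle),\qquad g(s)=s\log|s|,\quad g(0)=0. \tag{9}$$

Then $f\in W^{1,p}$ for every finite $p$. But $g'(s)\to-\infty$ as $s\to0$, so $f\notin\mathcal S(A)$ by Lemma 4(ii). ∎

Now let the centres depend on the function. Denote by $N(n,p)$ the least $k$ such that every compactly supported $f\in W^{1,p}(\mathbb R^n)$ belongs to $\mathcal S(A)$ for some set $A$ with at most $k$ points. Put $N(n,p)=\infty$ if there is no such $k$.

THEOREM 5. *For $n\ge2$,*

$$N(n,p)=\begin{cases}2,&p=\infty,\\ n+1,&n<p<\infty,\\ \infty,&1\le p\le n.\end{cases}$$

*Proof.* Corollary 1 gives $N(n,\infty)\le2$. If a continuous, compactly supported function agrees a.e. with one IAR function, then it is nondecreasing on almost every ray from the centre, and so it is nonpositive. Hence $N(n,\infty)=2$.

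Every finite sum of IAR functions is bounded below. For $p\le n$ there are compactly supported functions in $W^{1,p}$ that are not essentially bounded below. Hence $N(n,p)=\infty$.

Let $n<p<\infty$. Theorem 3, applied to the vertices of a large simplex, gives $N(n,p)\le n+1$.

For the reverse inequality, fix affinely independent points $y_0,\dots,y_n$. Choose pairwise disjoint balls $B(z_l,r_l)$, $l\ge1$, in a bounded set, together with unit vectors $e_l$. Choose them so that every pair $(y_i,e)$ with $|e|=1$ is a cluster point of the sequence $(z_l,e_l)$.

Let $f_l$ be a positive multiple of a function of the form (9), with $z=z_l$, $e=e_l$ and support in $B(z_l,r_l)$. Take the multiple so small that both the supremum norm and the $W^{1,l}$ norm of $f_l$ are at most $2^{-l}$. Then $f=\sum_lf_l$ is continuous, has compact support and belongs to $W^{1,p}$ for every finite $p$.

If $A$ has at most $n$ points, some $y_i$ lies outside $\operatorname{conv}A$. So there is a unit vector $e$ with $\langle e,y_i-a\rangle>0$ for all $a\in A$. For some $l$ we then have $\langle e_l,z_l-a\rangle>0$ for all $a\in A$. Lemma 4(ii), applied at $z_l$, shows that $f\notin\mathcal S(A)$. ∎

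The next examples concern the regularity assumed in Theorem 3. The first shows that $L^{n,1}$ cannot be replaced by a weaker condition on the distribution function of $|\nabla f|$.

EXAMPLE 1. Let $w\ge0$ be nonincreasing on $(0,\rho)$ and zero on $[\rho,\infty)$. Put

$$f(x)=-\int_{|x|}^\infty w(t)\,dt,\qquad x\ne0.$$

Then $|\nabla f(x)|=w(|x|)$ a.e., and $\|\nabla f\|_{n,1}$ is a constant multiple of $\int_0^\rho w$. Whenever this quantity is infinite, $f$ tends to $-\infty$ at the origin, and so it belongs to no $\mathcal S(A)$.

EXAMPLE 2. Let $g$ be Takagi's function, which is Hölder continuous of every order less than $1$ and has a finite derivative nowhere. It has unbounded variation on every interval. Let $\zeta$ be a smooth cut-off function equal to $1$ on a ball, and put $f(x)=\zeta(x)g(x_1)$.

Given $A$, choose a point inside this ball whose first coordinate differs from those of all the points of $A$. Lemma 4(i) shows that $f\notin\mathcal S(A)$. Thus Hölder continuity of all orders less than $1$ does not suffice, for any finite number of centres.

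REMARK 1. For $p\le n$, the obstruction used in Theorem 5 is unboundedness. We do not decide whether every *continuous*, compactly supported function in $W^{1,n}$ is a finite sum of IAR functions.
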